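\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RelMSE}{\operatorname{RelMSE}}
\newcommand{\RelMAE}{\operatorname{RelMAE}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Borrowed Strength and the Price of Differential Privacy\\ in Small Area Estimation}
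\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area models gain accuracy by borrowing strength across areas. In the Fay-Herriot model, borrowing is also known to improve the privacy guarantee of a posterior draw. We determine how accurate \emph{any} differentially private release of all areas can be, up to constant factors, for every log-concave linking model. The optimal error is that of the non-private Bayes estimator after each sampling variance $\psi_i$ is replaced by $\max\{\psi_i,\gamma_i\Delta_i^2/\eps^2\}$. Here $\Delta_i$ is the sensitivity of the direct estimate, and $\gamma_i$ is the weight that the resulting estimator gives to the area's own data. These equations have a unique solution, and the constants do not depend on the number of areas or on the linking model. The lower bound covers all mechanisms satisfying pure, zero-concentrated or approximate differential privacy. For Gaussian linking models, one joint posterior draw with the adjusted variances is zero-concentrated private and comes within a factor of about four of this bound in mean squared error when single records have little influence. For all log-concave models, a draw from a capped posterior attains the bound under pure differential privacy, so the three privacy definitions have the same price. This draw does not need to know the regression coefficients or the model variances, and it treats no estimated quantity as an invariant.
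\end{abstract}

\section*{Statement of Significance}
A model-based estimate for a small community draws on survey responses from many other communities. It can be as accurate as a direct estimate from a much larger sample. Large samples are also easier to protect, so agencies may hope that the borrowed responses lower the cost of confidentiality too. The difficulty is that each response now affects many published numbers.

This paper shows that, for a broad class of models, borrowed responses lower the cost of protection about as much as collected ones do, even when all areas are published together. It gives a formula for the accuracy that can be reached, describes releases that reach it, and proves that no other release can improve on it by more than a constant factor.

\section{Introduction}

An agency that wants to publish small area estimates under differential privacy (DP) has to choose where the randomness enters. It can perturb the direct estimates and then fit a model, perturb the fitted values, or release a random draw from a Bayesian model. It also has to choose among several definitions of privacy. To judge any of these choices, the agency needs to know the smallest error that is possible at a given level of protection.

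\citet{das2026} analyzed posterior draws from the Fay-Herriot model. They showed that these draws satisfy zero-concentrated DP (zCDP) but not pure DP, and that shrinkage tightens the guarantee. For the intercept-only model, they found that releasing all areas can cost little more than releasing one. Their guarantees treat the variance components as fixed. They leave open general designs with unequal variances, proper priors and non-Gaussian outcomes, and they do not compare the posterior draw with other mechanisms.

Their findings raise a general question: how much of the cost of privacy does borrowing strength remove? Borrowing makes each estimate depend less on any one respondent, but it also spreads that respondent's influence over many estimates. With spatial or temporal dependence, or with non-Gaussian area effects, the net effect is not evident.

We answer this question for every log-concave linking model. Adding Gaussian noise to the direct estimate of area $i$ raises its variance by $\Delta_i^2/\eps^2$ under $(\eps^2/2)$-zCDP. We show that the best mechanism behaves as if this added variance were multiplied by $\gamma_i$, the weight that the model gives to the area's own data. Three theorems establish this. No private mechanism does better by more than a constant factor (Theorem~\ref{thm:lower}). For Gaussian linking models, a joint posterior draw with adjusted variances attains the bound (Theorem~\ref{thm:gauss}). For all log-concave models, a modified posterior draw attains it under pure DP, even if the linking model is known only up to hyperparameters (Theorem~\ref{thm:pure}).

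Section~\ref{sec:background} introduces the definitions and discusses earlier work. Section~\ref{sec:results} states the results. Section~\ref{sec:applications} applies them to specific linking models, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the supplement.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

A mechanism $M$ maps a database to a random output. Let $P$ and $P'$ be its output distributions on two neighboring databases, and let $D_\alpha$ be the R\'enyi divergence of order $\alpha$.

\begin{definition}[\citealp{dwork2006,bun2016}]
The mechanism is $(\eps,\delta)$-DP if $P(S)\le e^\eps P'(S)+\delta$ for all neighbors and all measurable $S$. It is $\eps$-DP, or pure DP, if this holds with $\delta=0$. It is $\rho$-zCDP if $D_\alpha(P\|P')\le\alpha\rho$ for all neighbors and all $\alpha>1$.
\end{definition}

Every $\eps$-DP mechanism is $(\eps^2/2)$-zCDP, so we compare the definitions at $\rho=\eps^2/2$. Under $\rho$-zCDP, databases joined by a chain of $k$ neighboring pairs satisfy $\KL(P\|P')\le k^2\rho$, where $\KL$ is the Kullback-Leibler divergence \citep{bun2016}.

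\subsection{Differential Privacy and Optimal Estimation}

Most work on posterior sampling bounds the privacy loss of a given posterior \citep{wang2015,dimitrakakis2017,zhou2026}. Other work improves a given mechanism, for example by empirical Bayes post-processing \citep{kim2026} or by shaping the noise added to a Gaussian process fit \citep{smith2018}. For linear queries and worst-case databases, correlated noise is known to be nearly optimal \citep{hardt2010,nikolov2013,edmonds2020}. Those results do not address the Bayes risk under a linking model.

The closest work on Bayes risk is by \citet{chen2026}. They treat a known Gaussian prior with identically distributed vector observations or a Gaussian regression design, and they obtain private estimators whose error approaches the non-private Bayes error. We allow any log-concave prior, unequal areas, and every $\eps$, including values at which privacy dominates the error. To our knowledge, matching bounds in this generality are new.

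Our arguments build on several existing ideas. The fixed point in Proposition~\ref{prop:fixed} is a Bayesian analogue of $\ell_1$ Lewis weights, and the contraction argument follows \citet{cohen2015}. Bounding the score of a private mechanism is a familiar route to lower bounds \citep{cai2023}. We combine it with an auxiliary Gaussian observation, as in stochastic localization \citep{eldan2013}, and with a log-Sobolev bound on mutual information, as in \citet{aras2019}. The capped posterior is an exponential mechanism \citep{mcsherry2007} assembled from pairwise tests. Posteriors of this type were developed for robust estimation by \citet{baraud2024}; see also \citet{khribch2026}. We analyze ours by the localization method of \citet{catoni2007}. Capping likelihood ratios to obtain optimal private tests of two hypotheses is due to \citet{canonne2019}.

\subsection{Small Area Estimation}

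Let $\theta=(\theta_1,\dots,\theta_m)$ be the area means and $y=(y_1,\dots,y_m)$ their direct estimates. An area-level model has two levels \citep{fay1979,rao2015}.

\medskip\noindent\textbf{Level 1 (Sampling model).} We consider two versions.
\begin{itemize}
\item[(G)] The database is $y\in\R^m$, with $y_i\mid\theta\sim N(\theta_i,\psi_i)$ independently. Neighbors differ in one coordinate $k$, by at most $\Delta_k$. We write $\omega=\max_i\Delta_i/\sqrt{\psi_i}$.
\item[(B)] The database consists of binary records $Y_{ir}$, $r=1,\dots,n_i$, which are independent Bernoulli$(\theta_i)$ variables given $\theta$. Neighbors differ in one record, and mechanisms may use all the microdata. Here $y_i$ is the sample proportion, $\Delta_i=1/n_i$ and $\psi_i=1/(4n_i)$. We assume $\theta\in[\zeta,1-\zeta]^m$ for some $\zeta>0$.
\end{itemize}
Model (G) is the setting of \citet{das2026}. For the H\'ajek estimator of a proportion with fixed weights $w_{ir}$, they show that $\Delta_i=\max_r w_{ir}/\sum_r w_{ir}$. The ratio $\omega$ measures the influence of one record in standard errors. For independent binary responses with probabilities in $[\zeta,1-\zeta]$, it is at most $\{\zeta(1-\zeta)\}^{-1/2}$ whatever the weights.

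\medskip\noindent\textbf{Level 2 (Linking model).} The vector $\theta$ has a distribution $\pi_0$ with a log-concave density on $\R^m$.

\medskip
This class contains every nondegenerate Gaussian linking model, with any covariates and any spatial, temporal or nested correlation. It also contains Laplace and logistic random effects, and the restriction of any of these models to a convex set with nonempty interior, such as one defined by range or order constraints.

\section{Optimal Privacy Guarantees}\label{sec:results}

We assume throughout that the constants $\psi_i$ and $\Delta_i$ are public, and we write $\lambda_i=\eps/\Delta_i$. Remark~\ref{rem:psi} explains how to choose $\psi_i$ without using confidential data.

\subsection{Setup and Privacy-Adjusted Variances}

For a vector $u$ of positive precisions, let $Z_u$ be a hypothetical non-private survey with $Z_{u,i}\mid\theta\sim N(\theta_i,1/u_i)$ independently. Its Bayes mean squared error in area $i$ is
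\[
V_i(u)=\E\Var(\theta_i\mid Z_u).
\]

\begin{proposition}[Privacy-adjusted variances]\label{prop:fixed}
The equations
\begin{equation}\label{eq:fixed}
u_i=\min\left\{\frac1{\psi_i},\ \frac{\lambda_i}{\sqrt{V_i(u)}}\right\},\qquad i=1,\dots,m,
\end{equation}
have a unique positive solution $u^*$. Each iteration of the right side at least halves $\max_i|\log(u_i/u_i^*)|$. Define
\[
\psi_i^*=1/u_i^*,\qquad \sigma_i^2=V_i(u^*),\qquad \gamma_i=\sigma_i^2/\psi_i^*,\qquad p=\sum_{i=1}^m\gamma_i .
\]
Then $0<\gamma_i\le1$, and
\begin{equation}\label{eq:law}
\psi_i^*=\max\left\{\psi_i,\ \gamma_i\frac{\Delta_i^2}{\eps^2}\right\},\qquad
\sigma_i=\max\left\{\sqrt{\gamma_i\psi_i},\ \frac{\gamma_i\Delta_i}{\eps}\right\}.
\end{equation}
\end{proposition}

\begin{proof}
The proof is given in Section~\ref{sec:pf-prop}.
\end{proof}

The number $\gamma_i$ is the expected derivative of the posterior mean of $\theta_i$ with respect to $Z_{u^*,i}$. It generalizes the weight $1-B_i$ on the direct estimate in the Fay-Herriot model, and $p$ is an effective number of parameters.

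We will show that $\sigma_i$ is the benchmark for private estimation. For a mechanism $M$ with values in $\R^m$, define
\[
\RelMSE(M)=\sum_i\frac{\gamma_i}{p}\,\frac{\E(M_i-\theta_i)^2}{\sigma_i^2},\qquad
\RelMAE(M)=\sum_i\frac{\gamma_i}{p}\,\frac{\E|M_i-\theta_i|}{\sigma_i}.
\]
The expectations are over $\theta\sim\pi_0$, the data and the mechanism. When all areas play symmetric roles, these are the ordinary average squared and absolute errors in units of the benchmark.

We also use a loss that does not refer to the linking model. Let $h_i$ be the Huber function
\begin{equation}\label{eq:huber}
h_i(x)=\max_{|a|\le\lambda_i}\left(ax-\tfrac12\psi_ia^2\right)=
\begin{cases}x^2/(2\psi_i),&|x|\le\lambda_i\psi_i,\\ \lambda_i|x|-\lambda_i^2\psi_i/2,&|x|>\lambda_i\psi_i.\end{cases}
\end{equation}
Put $L(\theta,\theta')=\sum_ih_i(\theta_i'-\theta_i)$ and $\Risk(M)=\E L(\theta,M)$.

\subsection{Why No Mechanism Can Do Much Better}

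\begin{theorem}[Lower bound for all private mechanisms]\label{thm:lower}
Let $\pi_0$ be log-concave. Let $M$ be $(\eps^2/2)$-zCDP, or $(\eps,\delta)$-DP with $\delta\le\eps^2/8$. Put
\[
\Gamma=\begin{cases}1+(1+\omega)^2&\text{under (G) and zCDP},\\ 1+(3+\omega)^2&\text{under (G) and $(\eps,\delta)$-DP},\\ 2/\zeta&\text{under (B)}.\end{cases}
\]
Then
\[
\RelMSE(M)\ge\frac1{4\Gamma},\qquad \min\left\{\RelMAE(M),\ \frac{\Risk(M)}{p}\right\}\ge\frac1{4000\,\Gamma}.
\]
Under (G) with Gaussian $\pi_0$, the first bound improves to $\RelMSE(M)\ge1/\Gamma$.
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:pf-lower}.
\end{proof}

The mechanism may be nonlinear and biased, and it may be designed with full knowledge of $\pi_0$. The permitted $\delta$ does not decrease with the number of areas or respondents.

\subsection{Posterior Sampling for Gaussian Linking Models}

\begin{theorem}[Near-optimality of the joint posterior draw]\label{thm:gauss}
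Assume (G) and $\pi_0=N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ public. Let $U=\diag(u^*)$ and $V=(\Sigma^{-1}+U)^{-1}$. The release
\[
\tilde\theta\sim N\big(\mu+VU(y-\mu),\,V\big)
\]
is $(\eps^2/2)$-zCDP, and $\E(\tilde\theta_i-\theta_i)^2\le2\sigma_i^2$ in every area. Consequently, every $(\eps^2/2)$-zCDP mechanism $M$ satisfies
\[
\RelMSE(\tilde\theta)\le\{2+2(1+\omega)^2\}\RelMSE(M).
\]
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:pf-gauss}.
\end{proof}

This release is an ordinary posterior draw with $\psi_i^*$ in place of $\psi_i$. All areas are drawn jointly, whereas \citet{das2026} draw each area independently from its marginal posterior. Since $V_i(u)$ is the $i$th diagonal entry of $(\Sigma^{-1}+\diag(u))^{-1}$, each iteration of \eqref{eq:fixed} takes one matrix inversion and uses no confidential data.

\subsection{Pure Privacy and Unknown Linking Models}

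The Gaussian draw is not pure DP, and it requires $\mu$ and $\Sigma$. We now remove both restrictions, together with normality. Let $\pi$ be any probability distribution on $\R^m$ chosen without using the confidential data. We call it the working prior. In a hierarchical Bayes analysis, it is the distribution of $\theta$ after the hyperparameters have been integrated out.

Bayes' rule can be written using only comparisons between pairs of parameter values: the posterior density of $\theta$ relative to $\pi$ is the reciprocal of the prior average of the likelihood ratios of $\theta'$ against $\theta$. We keep this form and cap the influence of each direct estimate on each comparison.

\begin{definition}[Capped posterior]
The derivative $h_i'(x)$ is $x/\psi_i$ truncated to $[-\lambda_i,\lambda_i]$. Let
\[
T_y(\theta',\theta)=\frac12\sum_{i=1}^m h_i'(\theta_i'-\theta_i)\left(y_i-\frac{\theta_i+\theta_i'}2\right).
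\]
The capped posterior is the probability distribution
\begin{equation}\label{eq:capped}
Q_y(d\theta)\ \propto\ \frac{\pi(d\theta)}{\int\exp\{T_y(\theta',\theta)\}\,\pi(d\theta')}.
\end{equation}
\end{definition}

Without truncation, $Q_y$ is the usual posterior for sampling variances $2\psi_i$. The cap acts on the difference between two candidate values of $\theta_i$, and not on the residual $y_i-\theta_i$. When the model borrows heavily, plausible candidates are close to each other even though the residuals are large, so the cap discards little information.

\begin{theorem}[Optimal accuracy under pure DP]\label{thm:pure}
For every working prior $\pi$, one draw $\tilde\theta\sim Q_y$ is an $\eps$-DP release of all $m$ areas. Under (G) or (B), for every log-concave $\pi_0$,
\[
\max\left\{\RelMAE(\tilde\theta),\ \frac{\Risk(\tilde\theta)}p\right\}\le300+\frac{32\KL(\pi_0\|\pi)}p .
\]
\end{theorem}

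\begin{proof}
The proof is given in Section~\ref{sec:pf-pure}.
\end{proof}

The quantities $\sigma_i$, $\gamma_i$ and $p$ refer to the true model $\pi_0$, and the mechanism does not use them. Taking $\pi=\pi_0$ and applying Theorem~\ref{thm:lower} gives our main conclusion.

\begin{corollary}[The price of privacy]\label{cor:main}
Under (G) or (B), for every log-concave linking model and every $\eps>0$,
\[
\frac{p}{4000\,\Gamma}\le\inf_M\Risk(M)\le300\,p,\qquad
\frac1{4000\,\Gamma}\le\inf_M\RelMAE(M)\le300 .
\]
This holds whether the infimum is taken over $\eps$-DP mechanisms, $(\eps^2/2)$-zCDP mechanisms, or $(\eps,\delta)$-DP mechanisms with $\delta\le\eps^2/8$.
\end{corollary}

\begin{remark}[Sampling variances]\label{rem:psi}
The privacy claim of Theorem~\ref{thm:pure} holds for any public values $\psi_i$, whether or not they are correct. The accuracy claim uses only that the $y_i$ are independent given $\theta$ and that
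\begin{equation}\label{eq:subg}
\E\big[e^{t(y_i-\theta_i)}\mid\theta\big]\le e^{\psi_it^2/2}\quad\text{for all }t.
\end{equation}
For a H\'ajek mean of independent responses in $[0,1]$ whose expectation is $\theta_i$, Hoeffding's lemma gives \eqref{eq:subg} with $\psi_i=\sum_rw_{ir}^2/\{4(\sum_rw_{ir})^2\}$. This value depends only on the fixed weights. With it, the release uses no variance estimate.
\end{remark}

\subsection{Analytical Properties}

Under (B), define the effective sample size of area $i$ as $n_i^{\rm eff}=n_i/\gamma_i$. Equation~\eqref{eq:law} becomes
\begin{equation}\label{eq:neff}
\sigma_i=\max\left\{\frac1{2\sqrt{n_i^{\rm eff}}},\ \frac1{\eps\,n_i^{\rm eff}}\right\}.
\end{equation}
This is the familiar error of a single private proportion computed from $n_i^{\rm eff}$ records. Borrowed records therefore count in full in both the sampling term and the privacy term. No further factor appears for releasing $m$ areas, although the same record may be borrowed by all of them.

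The effective sample size itself depends on $\eps$. Stronger privacy changes how much smoothing is best, and \eqref{eq:fixed} finds that amount.

\section{Applications}\label{sec:applications}

We illustrate the results under sampling model (G).

\subsection{Independent Areas and Complete Pooling}

Consider the Fay-Herriot model with known regression coefficients and known model variance $\sigma_v^2$, and let $B_i=\psi_i/(\psi_i+\sigma_v^2)$. Equation~\eqref{eq:fixed} leaves $\psi_i$ unchanged exactly when
\[
\frac{(1-B_i)\Delta_i^2}{2\psi_i}\le\frac{\eps^2}2 .
\]
The left side is the many-area limit of the per-area privacy loss found by \citet{das2026}. When their guarantee meets the target in every area, Theorem~\ref{thm:gauss} shows that the unmodified posterior draw is nearly optimal. Otherwise, \eqref{eq:fixed} says which variances to raise and by how much.

At the other extreme, let the areas have a common $\psi$, a common $\Delta$, and a shared Gaussian intercept. As $\sigma_v^2\to0$ and the prior variance of the intercept grows, $\gamma_i\to1/m$ and
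\[
\sigma_i\to\max\big\{\sqrt{\psi/m},\ \Delta/(\eps m)\big\}.
\]
Applying the Gaussian mechanism to each direct estimate and then using the Bayes rule gives a root mean squared error of $\{(\psi+\Delta^2/\eps^2)/m\}^{1/2}$ in the same limit. Its privacy term is larger by a factor of $\sqrt m$.

\subsection{Smoothing over Time}

Let the areas be time points on a cycle, with common $\psi$ and $\Delta$. Take the Gaussian linking model with density proportional to $\exp\{-\sum_i(\theta_{i+1}-\theta_i)^2/(2q^2)-\tau\sum_i\theta_i^2/2\}$, where $q^2\le\psi$. For a common precision $u$, letting $m\to\infty$ and then $\tau\to0$ gives
\[
V_i(u)\to\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{u+(2-2\cos\phi)/q^2}=(u^2+4u/q^2)^{-1/2}.
\]
For $u\le1/\psi$ this is of order $q/\sqrt u$. Solving \eqref{eq:fixed} shows that the optimal error is of order
\[
\max\big\{(q^2\psi)^{1/4},\ (q^2\Delta/\eps)^{1/3}\big\}.
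\]
Adding Gaussian noise to the direct estimates before smoothing gives a privacy term of order $(q\Delta/\eps)^{1/2}$. The optimal mechanism thus improves the dependence on $\eps$ from $\eps^{-1/2}$ to $\eps^{-1/3}$.

\subsection{Unknown Variance Components}

Let $\pi_0=N(X\beta,\sum_{j=0}^ks_jR_j)$. The $m\times d$ matrix $X$ is public and has rows of norm at most one. The matrices $R_0=I,R_1,\dots,R_k$ are public and positive semidefinite. The coefficients $\beta$ and the variance components $s_j>0$ are unknown. The case $k=0$ is the Fay-Herriot model, and the other terms can represent spatial or temporal effects.

\begin{corollary}[Hierarchical Bayes release]\label{cor:hb}
Let $\pi$ be the working prior obtained from a proper hyperprior $\Pi$ on $(\beta,s)$. Let $\mathcal B$ be the set of $(\beta',s')$ with $\|\beta'-\beta\|^2\le s_0/m$ and $\max_j|\log(s_j'/s_j)|\le m^{-1/2}$. One draw from the capped posterior is $\eps$-DP and satisfies
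\[
\Risk(\tilde\theta)\le300\,p+64+32\log\frac1{\Pi(\mathcal B)},\qquad\text{where}\quad
p\ge\sum_{i=1}^m\frac{s_0}{s_0+\max\{\psi_i,\Delta_i^2/\eps^2\}}.
\]
\end{corollary}

\begin{proof}
The proof is given in Section~\ref{sec:pf-hb}.
\end{proof}

Fix $(\beta,s)$ and a hyperprior with a positive continuous density. Then $\log\{1/\Pi(\mathcal B)\}=\frac12(d+k+1)\log m+O(1)$, while $p$ grows linearly in $m$ if $\psi_i$ and $\Delta_i/\eps$ stay bounded. The cost of learning the hyperparameters is then of lower order. The pure DP release comes within a constant factor of the best zCDP mechanism that is told their true values.

\section{Discussion and Conclusions}\label{sec:discussion}

For log-concave linking models, the price of privacy can be found by a non-private calculation: replace $\psi_i$ by $\psi_i^*$ and compute the usual Bayes error. The benefit of shrinkage observed by \citet{das2026} is an instance of this rule. Relaxing pure DP to zCDP or approximate DP improves the optimal risk by at most a constant factor. By contrast, perturbing the direct estimates before fitting the model can lose a factor that grows without bound.

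The results have four main limitations. First, the constants in Corollary~\ref{cor:main} are large, so it identifies the order of the optimal risk and not its value. Only the Gaussian comparison in Theorem~\ref{thm:gauss} is numerically close. Second, optimality refers to averages over areas. Our upper bound for squared error in each area covers only Gaussian models under zCDP. Third, we give no efficient sampler for \eqref{eq:capped}, and its privacy guarantee concerns an exact draw. Fourth, the survey weights are treated as fixed. With unequal weights, the lower bound covers mechanisms that act on the direct estimates, and it does not rule out gains from changing the weights.

We do not expect the equivalence of the privacy definitions to hold for arbitrary priors, since pure and approximate DP behave differently on well-separated discrete sets \citep{de2012}. Finding the largest class of linking models for which it holds is an open problem.

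\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bfseries Supplement\end{center}

\section{Proofs}

We write $I(\cdot\,;\cdot)$ for mutual information, $\|x\|_u^2=\sum_iu_ix_i^2$ and $U=\diag(u)$. Marginals of log-concave functions are log-concave \citep{prekopa1973}.

We use three standard inequalities \citep[see][]{bobkov2000}. Let $\nu$ have density proportional to $\exp\{-\varphi(x)-c\|x\|_u^2/2\}$, where $c>0$ and $\varphi$ is convex with values in $(-\infty,\infty]$. For smooth $f$, positive in the second line, and any probability distribution $\nu'$,
\begin{align}
\Var_\nu f&\le\frac1c\sum_k\frac1{u_k}\int(\partial_kf)^2\,d\nu,\label{eq:poincare}\\
\int f\log\frac{f}{\int f\,d\nu}\,d\nu&\le\frac1{2c}\sum_k\frac1{u_k}\int\frac{(\partial_kf)^2}f\,d\nu,\label{eq:lsi}\\
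W_u^2(\nu',\nu)&\le\frac2c\KL(\nu'\|\nu).\label{eq:t2}
\end{align}
Here $W_u^2$ is the smallest value of $\E\|X'-X\|_u^2$ over couplings of $\nu'$ and $\nu$. It is at least the squared $\|\cdot\|_u$ distance between their means.

\subsection{Proof of Proposition 1}\label{sec:pf-prop}

We begin with two properties of Bayes errors under log-concavity. Both are used again in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:pure}.

\begin{lemma}[Bayes errors decrease slowly]\label{lem:slow}
The function $V_i(u)$ is nonincreasing in each coordinate of $u$, and $V_i(su)\ge V_i(u)/s$ for $s\ge1$.
\end{lemma}

\begin{proof}
A less precise survey can be simulated by adding noise to a more precise one, which gives monotonicity. For $s>1$, construct $Z_u$ from $Z_{su}$ by adding independent $N(0,(1-1/s)U^{-1})$ noise. Let $F(z)=\E[\theta_i\mid Z_{su}=z]$, and let $C(z)$ be the corresponding posterior covariance matrix. Differentiation gives $\partial_kF=su_kC_{ik}$. Applying \eqref{eq:poincare} to linear functions gives $C\preceq(sU)^{-1}$, and hence $sCUC\preceq C$.

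The density of $Z_{su}$ is log-concave. Its conditional law given $Z_u$ therefore satisfies \eqref{eq:poincare} with $c=s/(s-1)$. By the law of total variance,
\[
V_i(u)-V_i(su)=\E\Var\{F(Z_{su})\mid Z_u\}\le\frac{s-1}s\,s^2\,\E(CUC)_{ii}\le(s-1)V_i(su).\qedhere
\]
\end{proof}

\begin{lemma}[Moments of Bayes errors are comparable]\label{lem:moments}
Every measurable $g$ satisfies $\E|\theta_i-g(Z_u)|\ge\{3V_i(u)/32\}^{1/2}$. Some measurable $g_0$ satisfies $\E\{\theta_i-g_0(Z_u)\}^4\le173\,V_i(u)^2$.
\end{lemma}

\begin{proof}
Write $Z=Z_u$ and $V=V_i(u)$. The pair $(\theta_i,Z)$ has a density $e^{-\varphi}$ with $\varphi$ convex and lower semicontinuous. Let $S$ be $\varphi(\theta_i,Z)$ plus an independent standard exponential variable. Then $(\theta_i,Z,S)$ has the log-concave density $e^{-s}\mathbf 1\{\varphi(t,z)\le s\}$.

Given $(Z,S)$, the variable $\theta_i$ is uniform on the interval $\{t:\varphi(t,Z)\le S\}$. The length $\Lambda$ of this interval is a concave function of $(Z,S)$, because the epigraph of $\varphi$ is convex. By Pr\'ekopa's theorem, $r\mapsto\Pr(\Lambda\ge r)$ is log-concave. For such variables, $(\E\Lambda^k/k!)^{1/k}$ is nonincreasing in $k$ \citep{barlow1963}. Thus
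\[
\E\Lambda^2\le2(\E\Lambda)^2,\qquad \E\Lambda^4\le6(\E\Lambda^2)^2.
\]
Let $g_0(z)$ be the smallest minimizer of $\varphi(\cdot,z)$. It lies in the interval, so
\[
\E\Lambda^2/12=\E\Var(\theta_i\mid Z,S)\le V\le\E\{\theta_i-g_0(Z)\}^2\le\E\Lambda^2/3 .
\]
It follows that $\E|\theta_i-g(Z)|\ge\E\Lambda/4\ge(3V/32)^{1/2}$. Likewise, $\E\{\theta_i-g_0(Z)\}^4\le\E\Lambda^4/5\le\frac65(12V)^2\le173V^2$.
\end{proof}

\paragraph{Conclusion.}
We have $0<V_i(u)\le1/u_i$, because the posterior has a density and $Z_{u,i}$ is itself an estimator. If $\max_k|\log(u_k/u_k')|\le t$, Lemma~\ref{lem:slow} gives $|\log\{V_i(u)/V_i(u')\}|\le t$. In the coordinates $\log u$, the right side of \eqref{eq:fixed} is therefore a contraction of $\R^m$ with factor $1/2$ in the maximum norm. This proves existence, uniqueness and the rate of convergence. Multiplying \eqref{eq:fixed} by $\sigma_i^2$ gives
\begin{equation}\label{eq:gamma}
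\gamma_i=\min\{\sigma_i^2/\psi_i,\ \lambda_i\sigma_i\},
\end{equation}
which is equivalent to the second identity in \eqref{eq:law}. If $\psi_i^*>\psi_i$, then $\psi_i^*=\sigma_i/\lambda_i=\gamma_i/\lambda_i^2$. Otherwise $\gamma_i/\lambda_i^2\le\sigma_i/\lambda_i\le\psi_i$. This gives the first identity. \qed

\medskip
From now on, $u$ denotes $u^*$. Let $H(t)=\max_{|a|\le1}(at-a^2/2)$, and put $g_i(x)=\gamma_iH(x/\sigma_i)$. This is the function \eqref{eq:huber} with $\lambda_i$ replaced by $u_i\sigma_i\le\lambda_i$ and $\psi_i$ replaced by $1/u_i\ge\psi_i$. Therefore
\begin{equation}\label{eq:sandwich}
\gamma_i\left(\frac{|x|}{\sigma_i}-\frac12\right)\le g_i(x)\le\min\left\{h_i(x),\ \frac{\gamma_i|x|}{\sigma_i},\ \frac{u_ix^2}2\right\},
\end{equation}
and $g_i(x)=u_ix^2/2$ for $|x|\le\sigma_i$.

\subsection{Proof of Theorem 1}\label{sec:pf-lower}

Let $\cP=\{i:\psi_i^*>\psi_i\}$, let $\cN$ be its complement, and let $Y_\cN$ denote the data from the areas in $\cN$. Then
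\begin{equation}\label{eq:split}
u_i=1/\psi_i\quad(i\in\cN),\qquad \lambda_i^2/u_i=\gamma_i\quad(i\in\cP).
\end{equation}
We show that a private release adds little information to a hypothetical survey $Z_{su}$. For the areas in $\cN$ this follows from sampling error, and for those in $\cP$ it follows from privacy.

\subsubsection{Fisher information of a private release}

Let $\kappa$ equal $1+\omega$, $3+\omega$ and $\zeta^{-1/2}$ in the three cases of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:fisher}
Given $Y_\cN$ and $\theta$, the output of $M$ has a density $f(o\mid\theta)$ that is positive and smooth in $\theta$ and does not depend on $\theta_\cN$. For $i\in\cP$,
\[
J_i(\theta)=\int\frac{\{\partial_if(o\mid\theta)\}^2}{f(o\mid\theta)}\le\kappa^2\lambda_i^2 .
\]
\end{lemma}

\begin{proof}
Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We first check that $d_H^2\le\eps^2/2$ for neighboring databases. Under zCDP, this follows from $4d_H^2\le\KL(P\|P')+\KL(P'\|P)$. Under $(\eps,\delta)$-DP, the pair $(P,P')$ is a post-processing of the distribution
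\[
\left(\delta,\ \frac{(1-\delta)e^\eps}{1+e^\eps},\ \frac{1-\delta}{1+e^\eps},\ 0\right)
\]
and its reversal \citep{kairouz2015}. Hence $d_H^2\le2\delta+2\{1-1/\cosh(\eps/2)\}\le2\delta+\eps^2/4\le\eps^2/2$.

\emph{Model (B).} Take densities with respect to the output law when every coordinate of $\theta_\cP$ is $1/2$. Then $f$ is a polynomial in $\theta_\cP$ that is positive on the open unit cube. Let $f_{r,b}$ be the density conditional also on $Y_{ir}=b$. We have $\partial_if=\sum_r(f_{r,1}-f_{r,0})$ and $f\ge\zeta(f_{r,1}+f_{r,0})$. By the joint convexity of $d_H^2$,
\[
\int\frac{(f_{r,1}-f_{r,0})^2}f\le\frac2\zeta\,d_H^2(f_{r,1},f_{r,0})\le\frac{\eps^2}\zeta .
\]
Minkowski's inequality gives $J_i\le n_i^2\eps^2/\zeta=\lambda_i^2/\zeta$.

\emph{Model (G).} Take densities with respect to the output law at $\theta_\cP=0$. Then
\[
f(o\mid\theta)=\E_0\Big[\exp\Big\{\sum_{k\in\cP}(\theta_ky_k-\theta_k^2/2)/\psi_k\Big\}\ \Big|\ M=o\Big].
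\]
For almost every $o$, this is a Gaussian factor times an everywhere finite Laplace transform, so it is positive and smooth. The score for $\theta_i$ is $\E[\xi\mid M]/\sqrt{\psi_i}$, where $\xi=(y_i-\theta_i)/\sqrt{\psi_i}$ is standard normal. Conditioning also on the other direct estimates can only increase its second moment. We therefore fix them and bound $v_0=\E\phi(M)^2$, where $\phi(M)=\E[\xi\mid M]$. Let $P_t$ be the output law at $\xi=t$, and let $\omega_i=\Delta_i/\sqrt{\psi_i}$. Note that $\eps/\sqrt{\psi_i}=\lambda_i\omega_i$.

Under zCDP, inequality \eqref{eq:t2} for the standard normal law and group privacy give
\[
v_0\le2I(\xi;M)\le2\E\KL(P_\xi\|P_0)\le\eps^2\,\E(1+|\xi|/\omega_i)^2\le\eps^2(1+1/\omega_i)^2 .
\]
Thus $J_i\le\lambda_i^2(1+\omega_i)^2$.

Under $(\eps,\delta)$-DP, put $F(t)=\int\phi\,dP_t$ and $F_2(t)=\int\phi^2dP_t$. The Cauchy-Schwarz inequality and the triangle inequality for $d_H$ give
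\[
|F(t)-F(-t)|\le\frac\eps{\sqrt2}\left(1+\frac{2|t|}{\omega_i}\right)\{2F_2(t)+2F_2(-t)\}^{1/2}.
\]
Since $\E F_2(\xi)=v_0$ and $\E\xi^4=3$, a second use of Cauchy-Schwarz yields
\[
v_0=\tfrac12\E[\xi\{F(\xi)-F(-\xi)\}]\le\frac\eps{\sqrt2}\left(1+\frac{2\sqrt3}{\omega_i}\right)\sqrt{v_0}.
\]
Thus $\sqrt{J_i}\le\lambda_i(\sqrt6+\omega_i/\sqrt2)\le\lambda_i(3+\omega)$.
\end{proof}

\subsubsection{Information beyond a hypothetical survey}

For $s\ge1$, let $Z=Z_{su}$ be independent of the data and the mechanism given $\theta$. Put $v=\sum_iu_iV_i(su)$. Lemma~\ref{lem:slow} gives $v\ge p/s$.

\begin{lemma}\label{lem:info}
$I(\theta;M\mid Z)\le\Gamma v/2$.
\end{lemma}

\begin{proof}
By the chain rule, $I(\theta;M\mid Z)\le I(\theta;Y_\cN\mid Z)+I(\theta;M\mid Z,Y_\cN)$.

The divergence between the laws of the data in area $i$ at $\theta_i$ and at $\theta_i'$ is at most $K(\theta_i-\theta_i')^2/(2\psi_i)$. Here $K=1$ under (G), and $K=1/\{4\zeta(1-\zeta)\}\le1/(2\zeta)$ under (B). Mutual information is at most the expected divergence from any reference law. Using the law at $\theta'=\E[\theta\mid Z]$ and \eqref{eq:split}, the first term is at most $Kv/2$.

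In both sampling models, the likelihood of $Y_\cN$ is log-concave in $\theta$. The law of $\theta$ given $(Z,Y_\cN)$ therefore satisfies \eqref{eq:lsi} with $c=s$. Apply this inequality to $f(o\mid\cdot)$ and integrate over $o$. By Lemma~\ref{lem:fisher} and \eqref{eq:split}, the second term is at most
\[
\frac1{2s}\sum_{i\in\cP}\frac{\kappa^2\lambda_i^2}{u_i}\le\frac{\kappa^2p}{2s}\le\frac{\kappa^2v}2 .
\]
In each case $K+\kappa^2\le\Gamma$.
\end{proof}

Let $\nu_Z$ and $\nu_{Z,M}$ be the laws of $\theta$ given $Z$ and given $(Z,M)$. Lemma~\ref{lem:info} and \eqref{eq:t2} give
\begin{equation}\label{eq:move}
\E W_u^2(\nu_{Z,M},\nu_Z)\le\Gamma v/s .
\end{equation}

\subsubsection{The three bounds}

\paragraph{Squared error.}
By the law of total variance and \eqref{eq:move},
\[
p\RelMSE(M)\ge\sum_iu_i\,\E\Var(\theta_i\mid Z,M)=v-\E\big\|\E[\theta\mid Z,M]-\E[\theta\mid Z]\big\|_u^2\ge v\left(1-\frac\Gamma s\right).
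\]
With $s=2\Gamma$, the right side is at least $p/(4\Gamma)$.

\paragraph{Absolute and Huber error.}
Let $g(x)=\sum_ig_i(x_i)$. Convexity and $H(2t)\le4H(t)$ imply $g(x+x')\le2g(x)+2g(x')$. With \eqref{eq:sandwich}, this gives $g(\theta-o)\ge\frac12g(\theta'-o)-\frac12\|\theta-\theta'\|_u^2$. Integrate over an optimal coupling of $\nu_{Z,M}$ and $\nu_Z$, with $o=M$, and use \eqref{eq:move}:
\[
\E g(\theta-M)\ge\frac12\,\E\int g(\theta'-M)\,\nu_Z(d\theta')-\frac{\Gamma v}{2s}.
\]
The integral $\int|\theta_i'-M_i|\,\nu_Z(d\theta')$ is at least its value with $M_i$ replaced by the median of $\theta_i$ under $\nu_Z$. Jensen's inequality, Lemma~\ref{lem:moments} and $V_i(su)\le\sigma_i^2$ therefore give
\[
\E\int g_i(\theta_i'-M_i)\,\nu_Z(d\theta')\ge g_i\big(\{3V_i(su)/32\}^{1/2}\big)=\frac3{64}u_iV_i(su).
\]
With $s=128\Gamma/3$, we obtain
\[
\E g(\theta-M)\ge\frac{3v}{128}-\frac{3v}{256}\ge\frac{9p}{32768\,\Gamma}\ge\frac p{4000\,\Gamma}.
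\]
By \eqref{eq:sandwich}, both $\Risk(M)$ and $p\RelMAE(M)$ are at least $\E g(\theta-M)$.

\paragraph{Gaussian linking models.}
Let $\pi_0=N(\mu,\Sigma)$ and $V=(\Sigma^{-1}+U)^{-1}$, so that $p=\tr(UV)$. The Fisher information matrix of $(Y_\cN,M)$ is block diagonal, because the scores for $\theta_\cP$ have mean zero given $Y_\cN$. Its $\cN$ block is $\diag(u_\cN)$. Let $J$ be the prior mean of its $\cP$ block, extended by zeros. Lemma~\ref{lem:fisher} and \eqref{eq:split} give $\tr(U^{-1}J)\le\kappa^2p$.

The van Trees inequality bounds the mean squared error matrix below by the inverse of the sum of the prior information $\Sigma^{-1}$ and the expected Fisher information \citep{vantrees1968}. Hence $\E(M-\theta)(M-\theta)^T\succeq R^{-1}$ with $R=V^{-1}+J$. By the Cauchy-Schwarz inequality for traces and $VUV\preceq V\preceq U^{-1}$,
\[
p^2\le\tr(UR^{-1})\tr(VUVR)\le\tr(UR^{-1})\{p+\tr(U^{-1}J)\}\le\tr(UR^{-1})\,\Gamma p .
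\]
Thus $p\RelMSE(M)\ge\tr(UR^{-1})\ge p/\Gamma$. \qed

\subsection{Proof of Theorem 2}\label{sec:pf-gauss}

Changing $y_k$ by $t$, with $|t|\le\Delta_k$, shifts the mean of the release by $tu_k$ times the $k$th column of $V$. The R\'enyi divergence of order $\alpha$ is therefore $\alpha t^2u_k^2V_{kk}/2$. Since $V_{kk}=\sigma_k^2$ and $u_k\sigma_k\le\lambda_k$, this is at most $\alpha\eps^2/2$.

Since $I-VU=V\Sigma^{-1}$ and $\diag(\psi)\preceq U^{-1}$, the mean squared error matrix is
\[
V\Sigma^{-1}V+VU\diag(\psi)UV+V\preceq V(\Sigma^{-1}+U)V+V=2V .
\]
Thus $\RelMSE(\tilde\theta)\le2$, and the last claim follows from Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem 3}\label{sec:pf-pure}

Write $T=T_y$ and $G(\theta)=\int e^{T(\theta',\theta)}\pi(d\theta')$. Note that $T(\theta,\theta')=-T(\theta',\theta)$.

\subsubsection{Privacy}

Because $xh_i'(x)\ge0$ and $|h_i'|\le\lambda_i$,
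\[
-\frac12\sum_i\lambda_i|y_i-\theta_i'|\le T(\theta',\theta)\le\frac12\sum_i\lambda_i|y_i-\theta_i|.
\]
For every $y$, the function $G$ is therefore finite and bounded away from zero, so $Q_y$ is well defined. Passing to a neighboring database changes every value of $T$ by at most $\lambda_k\Delta_k/2=\eps/2$. Both $1/G(\theta)$ and its integral then change by a factor between $e^{-\eps/2}$ and $e^{\eps/2}$. This proves $\eps$-DP.

\subsubsection{Risk at a fixed parameter}

Fix the true value $\theta^0$, and let $\E_{\theta^0}$ denote expectation given it. Put $\ell(\theta)=L(\theta^0,\theta)$ and
\[
\Phi_b(\theta^0)=-\log\int e^{-b\,\ell(\theta)}\pi(d\theta),\qquad b>0 .
\]
This quantity is finite, nonnegative and nondecreasing in $b$. Let $A=11/8$.

\begin{lemma}[Pairwise comparisons]\label{lem:pair}
For all $\theta$ and $\theta'$, $\ \E_{\theta^0}e^{T(\theta',\theta)}\le\exp\{A\,\ell(\theta)-\ell(\theta')/8\}$.
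\end{lemma}

\begin{proof}
By independence, it suffices to treat one area, whose index we omit. Put $x=\theta'-\theta$, $e=\theta-\theta^0$ and $a=h'(x)$, so that $h(x)=ax-\psi a^2/2\ge\psi a^2/2$. Condition \eqref{eq:subg} holds under both (G) and (B). It bounds the logarithm of the expectation by
\[
\frac{\psi a^2}8-\frac{ae}2-\frac{ax}4=-\frac18\{h(x)+ae\}-\frac18\{h(x)+3ae\}.
\]
Since $|h'(x+t)-h'(x)|\le\min\{|t|/\psi,2\lambda\}\le2|h'(t)|$, integration gives $h(x)+ae\ge h(x+e)-2h(e)$. By \eqref{eq:huber}, we also have $-3ae\le h(3e)+\psi a^2/2\le9h(e)+h(x)$. The display is therefore at most $\{11h(e)-h(x+e)\}/8$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
$\E_{\theta^0}\,\ell(\tilde\theta)\le32\{\Phi_A(\theta^0)-\Phi_{1/16}(\theta^0)\}$.
\end{lemma}

\begin{proof}
We omit the argument $\theta^0$. Define
\[
S_1(\theta)=\int e^{T(\theta,\theta')-2A\ell(\theta')}\pi(d\theta'),\qquad S_2=\int G(\theta)e^{-2A\ell(\theta)}\pi(d\theta).
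\]
The Cauchy-Schwarz inequality gives $e^{-2\Phi_A}\le G(\theta)S_1(\theta)$ and $e^{-2\Phi_A}\le S_2\int G^{-1}d\pi$. Hence $dQ_y/d\pi\le e^{4\Phi_A}S_1S_2$. By Jensen's inequality,
\[
\frac1{16}\int\ell\,dQ_y\le\log\int e^{\ell/16}dQ_y\le4\Phi_A+\log S_2+\log\int e^{\ell/16}S_1\,d\pi .
\]
Lemma~\ref{lem:pair} gives $\E_{\theta^0}S_1(\theta)\le e^{-\Phi_A-\ell(\theta)/8}$ and $\E_{\theta^0}S_2\le e^{-\Phi_A-\Phi_{1/8}}$. Take expectations and apply Jensen's inequality to each logarithm. The right side becomes at most $2\Phi_A-\Phi_{1/8}-\Phi_{1/16}\le2(\Phi_A-\Phi_{1/16})$.
\end{proof}

\subsubsection{Averaging over the linking model}

Now let $\theta\sim\pi_0$, and put $I^*=I(\theta;Z_u)$, which is finite. We may assume $\KL(\pi_0\|\pi)<\infty$. The quantity $I^*$ can be much larger than $p$. We compare both terms in Lemma~\ref{lem:local} with it, so that it cancels.

\paragraph{Upper bound for $\Phi_A$.}
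The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
\Phi_b(\theta)=\min_\nu\left\{\KL(\nu\|\pi)+b\int L(\theta,\theta')\,\nu(d\theta')\right\}.
\end{equation}
Let $\theta'$ be a draw from the $\pi_0$-posterior given $Z_u$, and take $\nu$ to be the law of $\theta'$ given $\theta$. Since $\theta'\sim\pi_0$, the expected divergence equals $I(\theta;\theta')+\KL(\pi_0\|\pi)$, and $I(\theta;\theta')\le I^*$. Moreover $\E(\theta_i'-\theta_i)^2=2\sigma_i^2$. As $h_i(x)\le\min\{x^2/(2\psi_i),\lambda_i|x|\}$, equation \eqref{eq:gamma} gives $\E h_i(\theta_i'-\theta_i)\le\sqrt2\,\gamma_i$. Therefore
\begin{equation}\label{eq:upperPhi}
\E\Phi_A(\theta)\le I^*+\KL(\pi_0\|\pi)+2p .
\end{equation}

\paragraph{Lower bound for $\Phi_{1/16}$.}
The key step is that any approximation of $\theta$ with small absolute errors must carry almost as much information as $Z_u$.

\begin{lemma}\label{lem:rate}
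Let $\eta$ be any random vector, jointly distributed with $\theta$, for which $t_i=\E|\eta_i-\theta_i|/\sigma_i$ is finite for all $i$. Then
\[
I(\theta;\eta)\ge I^*-\sum_i\gamma_i\{5.3+\log\max(1,t_i)\}.
\]
\end{lemma}

\begin{proof}
Take the hypothetical surveys independent of $\eta$ given $\theta$. The chain rule gives $I^*\le I(\theta;\eta)+I(\theta;Z_u\mid\eta)$. The identity of \citet{guo2005} between mutual information and mean squared error, applied conditionally on $\eta$, gives
\[
I(\theta;Z_u\mid\eta)=\frac12\sum_iu_i\int_0^1v_i(s)\,ds,\qquad v_i(s)=\E\Var(\theta_i\mid Z_{su},\eta).
\]
By Lemma~\ref{lem:slow}, $v_i(s)\le V_i(su)\le\sigma_i^2/s$ for $s\le1$. This bound is not integrable at zero, so we need a second one.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $(Z_{su},\eta)$, and put $D=\theta_i-\theta_i'$. Comparing both copies with $\eta_i$ gives $\E|D|\le2t_i\sigma_i$. Comparing both with $g_0(Z_{su})$ from Lemma~\ref{lem:moments} gives $\E D^4\le16\cdot173\,\sigma_i^4/s^2$. By H\"older's inequality,
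\[
v_i(s)=\tfrac12\E D^2\le\tfrac12(\E|D|)^{2/3}(\E D^4)^{1/3}\le12\,\sigma_i^2(t_i/s)^{2/3}.
\]
Use this bound for $s$ below $12^{-3}\max(1,t_i)^{-2}$ and the first bound above that point. Then
\[
\frac{u_i}2\int_0^1v_i(s)\,ds\le\frac{\gamma_i}2\{3+3\log12+2\log\max(1,t_i)\}\le\gamma_i\{5.3+\log\max(1,t_i)\}.\qedhere
\]
\end{proof}

Given $\theta$, draw $\eta$ from the minimizer in \eqref{eq:gibbs} for $b=1/16$, which is proportional to $e^{-L(\theta,\cdot)/16}\pi$. The expected divergence of this law from $\pi$ is at least $I(\theta;\eta)$. By \eqref{eq:sandwich},
\[
\E\Phi_{1/16}(\theta)\ge I(\theta;\eta)+\frac1{16}\sum_i\gamma_i\left(t_i-\frac12\right).
\]
The left side is finite by \eqref{eq:upperPhi}, so each $t_i$ is finite. For all $t\ge0$, we have $\log\max(1,t)-(t-\frac12)/16\le\log16-1+\frac1{32}<1.9$. Lemma~\ref{lem:rate} now gives
\begin{equation}\label{eq:lowerPhi}
\E\Phi_{1/16}(\theta)\ge I^*-7.2\,p .
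\end{equation}

\paragraph{Conclusion.}
Lemma~\ref{lem:local}, \eqref{eq:upperPhi} and \eqref{eq:lowerPhi} yield $\Risk(\tilde\theta)\le295\,p+32\KL(\pi_0\|\pi)$. By \eqref{eq:sandwich}, $\RelMAE(\tilde\theta)\le\Risk(\tilde\theta)/p+\frac12$. \qed

\subsection{Proof of Corollary 2}\label{sec:pf-hb}

Let $\Sigma$ and $\Sigma'$ be the covariance matrices at $(\beta,s)$ and at $(\beta',s')\in\mathcal B$. Put $t=m^{-1/2}$. Then $e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma$ and $\Sigma'\succeq e^{-1}s_0I$. Since $e^x-1-x\le x^2$ for $|x|\le1$,
\[
\KL\big(\pi_0\,\|\,N(X\beta',\Sigma')\big)\le\frac{mt^2}2+\frac{e\,\|X(\beta'-\beta)\|^2}{2s_0}\le\frac{1+e}2<2 .
\]
We have $\pi\ge\Pi(\mathcal B)\,\pi_{\mathcal B}$, where $\pi_{\mathcal B}$ is the mixture obtained by conditioning $\Pi$ on $\mathcal B$. Convexity of the divergence gives $\KL(\pi_0\|\pi)\le2-\log\Pi(\mathcal B)$. The risk bound follows from Theorem~\ref{thm:pure}.

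Finally, $\Sigma\succeq s_0I$ implies $\sigma_i^2\ge(1/s_0+u_i)^{-1}$, so $\gamma_i\ge s_0/(s_0+\psi_i^*)$. By \eqref{eq:law} and $\gamma_i\le1$, we have $\psi_i^*\le\max\{\psi_i,\Delta_i^2/\eps^2\}$. \qed

\end{document}
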